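# Monte Carlo Tree Search on Dynamical Systems Performs One Policy Iteration at a Cubic Budget

Claude

*Autonomous unpublished manuscript*

**Abstract:** Spectral Expansion Tree Search (SETS) plans by running Monte Carlo Tree Search on a tree of short trajectories. Its guarantee concerns a fixed tree and a growing number of rollouts, but a robot can visit only a vanishing fraction of the leaves. We determine what the search computes in that regime. For a smooth problem divided into $N$ branches, there is a threshold at order $N^3$ rollouts. Below it, every rollout has asymptotically the value of the unforced motion. Above it, and at least up to $o(N^6)$ rollouts, almost all rollouts follow the motion produced by one step of policy iteration, provided that this motion is unique and has positive advantage throughout. As a consequence, the search solves nondegenerate linear problems with $\Theta(N^3)$ rollouts, yet stays suboptimal on some concave ones throughout this range.

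## Introduction

Monte Carlo Tree Search (MCTS) [2] is used on trees far too large to enumerate. Rivière, Lathrop and Chung [1] bring it to robotics through SETS, whose branches follow the eigenvectors of a local controllability Gramian. Shorter branches give finer plans and a deeper tree, and they observe that the search then converges more slowly. Their theory describes the limit of many rollouts at a fixed depth.

We ask a different question: **which motion does the search find when the branches are short and the budget is only polynomial in the depth?**

It is not clear that there should be a definite answer. At depth $N$, sibling nodes differ in value by $O(1/N)$. A child that receives extra visits also improves its own average, which attracts further visits, so the search could amplify noise and commit to an arbitrary child.

We prove that it commits to a child that is best under *uniformly random* continuation. Each commitment costs $O(N^2)$ rollouts, however small the gap between the two best children, and commitments proceed from the root downward. Spectral modes come in opposite pairs, so random continuation averages to the unforced motion. The search therefore computes one policy improvement of the zero input.

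## Results

We begin with three consequences of the theorems stated in Methods. The exploration constant is fixed, and all claims hold with probability tending to one as $N\to\infty$.

### A linear robot finds its best plan with a cubic budget

Suppose the branches have velocities $Ax+d_j$ with $\sum_j d_j=0$, and the terminal reward $D$ is linear. Branch $j$ has advantage $D(e^{A(1-t)}d_j)$ at time $t$, independently of the state, so choosing the largest advantage is optimal. Suppose that this largest advantage is positive for $t<1$.

For every small fixed $\varepsilon$, Theorems 1 and 2 show that $\Theta(N^3)$ rollouts are necessary and sufficient to come within $\varepsilon$ of the best leaf. Uniform sampling of the same tree, a baseline in [1], needs $e^{\Omega(N)}$ rollouts by Azuma's inequality.

### A concave problem is improved exactly once

Take $\dot x=\pm1$ and $x(0)=0$, with return
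$$\tfrac9{16}\,x(1)-\int_0^1x^2\,dt .$$
Moving right has advantage $9/16-2(1-t)x$, which is at least $1/16$ on the reachable set. By Theorems 1 and 3, the best return among $\ell$ rollouts tends to $0$ if $\ell\ll N^3$, and to $11/48$ if $N^3\ll\ell\ll N^6$. The tree contains a better plan: alternating until time $1/4$ and then moving right earns $9/32$ in the limit.

### A local optimum holds the search for every polynomial budget

Give the same integrator a terminal reward with positive derivative on $[-1/2,1]$ and a higher peak near $-1$. By Theorem 4, no polynomial budget finds that peak.

## Discussion

### Convergence of tree search

The guarantees in [1] and in Shah, Xie and Xu [4] give a rate in $\ell$, with constants that depend on the depth and the gaps. Coquelin and Munos [5] and Orseau and Munos [6] show that this dependence can be severe. In [6], the AlphaZero rule [3] needs $\exp_2\exp_2(N-O(\log N))$ rollouts on a chain-shaped tree, and the scale of $N^2$ visits per node already appears there. To our knowledge, no earlier result identifies the output of this search at budgets polynomial in the depth, or gives its exact order of complexity on a class of control problems.

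### Visit counts at one node

Grill et al. [7] describe AlphaZero's visit counts by equalizing the scores of children whose values are given. Kalvit and Zeevi [8] use a similar balance for the UCB bandit algorithm. Our balanced phase uses this idea, but the values depend on the counts through every level below, and the balance eventually breaks. Property (F4) in the supplement adapts the prevailing charge in Weber's proof of the Gittins index theorem [9].

### Policy improvement

Rollout algorithms [10] perform one policy improvement by design. Sequential action control [11] uses the corresponding adjoint feedback in continuous time, and the vanishing of action gaps with the time step is well known [12]. Our contribution is that MCTS, which never isolates the value of its rollout policy, converges to the same feedback.

### Significance

The results give a design rule. With exploration constant $c$, the threshold is $c^2N^3$, so halving the branch length multiplies it by eight. Taking $c=N^{-1/2+\eta}$ lowers it to $N^{2+2\eta}$.

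The analysis is asymptotic, with a fixed branching factor and no unsafe set. We do not claim that the exponent 6 is sharp. We also do not follow the search past a time at which all advantages vanish, such as a sign switch of a single input. In that case Theorem 2 gives only a lower bound.

## Methods

### Problem formulation

Divide the time interval $[0,1]$ into $N$ branches. A node $v$ at depth $k$ has time $t_v=k/N$, state $x_v\in\mathbb R^n$ and children $v1,\dots,vb$, where $b\ge2$ and
$$x_{vj}=x_v+f_j^N(x_v)/N .$$
The root has state $x_0$, and a leaf $v$ has return $D(x_v)$. Running rewards and discounting are included by adding coordinates to the state.

**Assumption 1.** The maps $f_j^N$ converge to maps $f_j$ uniformly, together with their first derivatives. The maps $f_j$ and $D$ are bounded and have bounded, uniformly continuous derivatives.

If the tree stays in a bounded set, boundedness can be arranged by a cutoff.

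### Monte Carlo Tree Search

Each rollout runs from the root to a leaf. Consider a node with $T$ earlier visits, of which $T_j$ went to child $j$. The rollout takes an unvisited child if there is one. Otherwise it maximizes
$$(\text{mean return of child } j)+c\,\frac{\sqrt T}{T_j}. \tag{1}$$
All ties are broken uniformly at random. We allow $N^{-1/2+\eta}\le c\le1$ for a fixed $\eta>0$. Larger constants are covered by rescaling $D$.

This is Algorithm 1 of [1] with the exponents that its supplement reports using in the experiments. (Its main text lists them in the opposite order.) Up to a unit shift of $T_j$, (1) is the AlphaZero rule with a uniform prior.

Let $J_\ell$ be the return of rollout $\ell$. Let $\overline V(\ell)$ and $\widehat V(\ell)$ be the mean and the maximum of $J_1,\dots,J_\ell$.

### Spectral expansion

Let $\dot x=f(x)+G(x)u$ be smooth, with $u\in[-1,1]^m$. Use Euler steps $\Delta t=1/(NH)$, with a fixed number $H\ge2$ of steps per branch. Suppose that $G(x)$ has $m$ distinct positive singular values, with right singular vectors $\xi_i(x)$, and that the tracking gains are bounded in $C^1$. Keep the $m$ leading pairs of modes.

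The controllability matrix divided by $\Delta t$ is smooth in $(x,\Delta t)$ and equals $[G,\dots,G]$ at $\Delta t=0$. Its leading right singular vectors are the reference inputs. They converge locally in $C^1$ to $H^{-1/2}(\xi_i,\dots,\xi_i)$, so they are not clipped. The feedback acts on a deviation of size $O(\Delta t^2)$. Hence, for a bounded tree, Assumption 1 holds with the fields
$$f\pm H^{-1/2}G\xi_i .$$
For linear dynamics all $2n$ modes may be kept. The remaining ones add state-independent displacements of size $O(\Delta t^2)$ and have $f_j=f$.

### Theoretical results

Let $\bar f=b^{-1}\sum_jf_j$, which for SETS is the unforced dynamics. Let $V_0(t,x)$ be the return obtained by following $\bar f$ from $(t,x)$. Define the advantages
$$\alpha_j=\nabla_xV_0\cdot(f_j-\bar f),\qquad \alpha_*=\max_j\alpha_j\ge0 .$$
A *greedy motion* is an absolutely continuous solution of
$$\dot x\in\operatorname{conv}\{f_j(x):\alpha_j(t,x)=\alpha_*(t,x)\},\qquad x(0)=x_0. \tag{2}$$
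This is one step of policy iteration from $\bar f$, with switching and sliding allowed. Along it, $dV_0/dt=\alpha_*$.

The motion *stalls* at $t<1$ if $\alpha_*(t,x(t))=0$. Let $t_*$ be its first stall time, or $1$ if there is none. Let $V_1$ be the infimum of $V_0(t_*,x(t_*))$ over all greedy motions.

**Theorem 1 (below the threshold).** There is a constant $C$ such that, with probability tending to one, for all $\ell$,
$$|J_\ell-V_0(0,x_0)|\le C\,\frac{\ell}{c^2N^3}+o(1).$$

**Theorem 2 (above the threshold).** For every $\varepsilon>0$ there is a constant $C_\varepsilon$ such that, with probability tending to one,
$$\overline V(\ell)\ge V_1-\varepsilon\qquad\text{for all }\ell\ge C_\varepsilon c^2N^3 .$$

**Theorem 3 (the plateau).** Suppose that the greedy motion is unique and does not stall. If $c^2N^3\ll\ell\ll c^2N^6$, then $\overline V(\ell)$ and $\widehat V(\ell)$ tend to $V_1$ in probability. Moreover, with probability tending to one, all but $o(\ell)$ rollouts stay within $o(1)$ of the greedy motion on $[0,1]$.

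**Theorem 4 (local optima).** Let $n=1$, $x_0=0$ and $f^N_{1,2}=\pm1$, and suppose that $D'>0$ on $[-1/2,1]$. For every integer $p$ and every $\varepsilon>0$, with probability tending to one, $\widehat V(N^p)\le D(1)+\varepsilon$.

To prove these results, we measure visits in units of $c^2N^2$ and pass to a deterministic fluid model on an infinite tree. A convex program describes the model while all children of a node share its visits. Once this program degenerates, one best child takes all but a bounded amount of the budget. We then propagate that fact through the $N$ levels.

## Supplementary Materials

### Supplemental Preliminaries: Advantages and Rollout Noise

Let $U(v)$ be the mean return of the leaves below $v$. Put $a_j(v)=N(U(vj)-U(v))$, so that $\sum_ja_j(v)=0$.

**Lemma 1.** Uniformly over nodes, $U(v)=V_0(t_v,x_v)+o(1)$ and $a_j(v)=\alpha_j(t_v,x_v)+o(1)$. In particular, $|a_j|\le\bar a$ for a constant $\bar a$.

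*Proof.* Start a uniformly random path at depth $k$ from an arbitrary state $x$. Its state and its Jacobian in $x$ obey Euler recursions whose martingale parts are $O(N^{-1/2})$ in $L^2$. By Grönwall's lemma they converge in probability, uniformly, to the flow of $\bar f$ and its Jacobian. The Jacobians are bounded, so the expected return and its gradient converge uniformly to $V_0$ and $\nabla_xV_0$. Since $U(v)$ is the mean of the $U(vj)$, the mean value theorem gives the second claim. ∎

Give each node its own independent randomness for breaking ties. The rollouts through $v$ then form a run of the algorithm started at $v$, which we call *the search at $v$*. A property of this search holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(N^{-p})$ for every $p$, uniformly in $v$.

Suppose that a procedure inspects polynomially many nodes, always moving from an inspected node to a child. Whether it ever reaches $w$ is independent of the randomness at and below $w$. Summing over $w$ shows that a w.o.p. property holds w.o.p. at all inspected nodes. We call this *inheritance*.

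Put $B=cN$ and $\nu=\sqrt N\log N/B\le N^{-\eta}\log N$. In the search at $v$, let $S_v(T)=N\sum_{r\le T}(J_r-U(v))$. Then
$$S_v(T)=\sum_j\big[a_jT_j+S_{vj}(T_j)\big], \tag{S1}$$
and rule (1) maximizes the *index*
$$I_j=a_j+S_{vj}(T_j)/T_j+B\sqrt T/T_j .$$

Let $e_r$ be the first previously unvisited node of rollout $r$, or its leaf if there is none. Put $P_v(T)=N\sum_{r\le T}(U(e_r)-U(v))$. Then $P_v(1)=0$, and $P_v=0$ at leaves. At other nodes, if $j_1$ is the first child chosen,
$$P_v(T)=\sum_j\big[a_jT_j+P_{vj}(T_j)\big]-a_{j_1}. \tag{S2}$$
Below $e_r$ the rollout is uniformly random. By Azuma's inequality, w.o.p., for all $T\le N^7$,
$$N|J_T-U(e_T)|\le\sqrt N\log N,\qquad |S_v(T)-P_v(T)|\le\nu B\sqrt T. \tag{S3}$$

### Supplemental Early Visits: Balance

**Lemma 2.** There are constants $s_0\in(0,1)$ and $C$ such that the following hold w.o.p.

(a) For $T\le s_0B^2$,
$$|P_v(T)|\le CT,\qquad |T_i-T_j|\le1+C(\sqrt T/B+\nu)T .$$
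In this range, $T_j\le3T/4$ if $T\ge2$, and $T_j\ge T/(2b)$ if $T\ge3b$.

(b) For $T=sB^2\le N^7$, with $g_v(s)=S_v(T)/T$,
$$|g_v(s)|\le C(1+s)+\nu/\sqrt s,\qquad |J_T-U(v)|\le Cs/N+o(1). \tag{S4}$$

*Proof.* By inheritance, (S3) holds at all nodes reached in the first $N^7$ rollouts. We prove (a) at all these nodes by induction on the number $T$ of visits received. The first bound will have constant $C_0=\bar a(b+1)+1$.

By the induction hypothesis, every index computed so far equals its bonus term times a factor within
$$\epsilon(T)=(\bar a+C_0)\sqrt T/B+\nu$$
of one. Take $s_0$ small enough that $\epsilon(T)\le1/(18b)$. Comparing indices at the last selection of $j$ gives $T_j-T_i\le1+3\epsilon(T)T$. This implies all the bounds on counts. Since $\sum_ja_j=0$, the terms of (S2) other than the $P_{vj}$ have total size at most
$$\bar a(b+1)+3\bar ab\,\epsilon(T)T. \tag{S5}$$

Now unroll (S2). An internal node with at least two visits has at least two visited children, so there are fewer than $T$ such nodes $w$. Their counts $T_w$ decay geometrically along paths. Hence
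$$\sum_w\epsilon(T_w)T_w\le\big[8(\bar a+C_0)\sqrt T/B+C\nu\log N\big]T. \tag{S6}$$
For small $s_0$ this gives $|P_v(T)|\le C_0T$ and closes the induction.

For (b), put $\omega=s_0/(3b)$. If a node has more than $s_0B^2$ visits, each of its children has at least $\omega B^2$. Counts therefore drop by at least $\omega B^2$ from such a node to any child. A path contains at most $Cs$ such nodes, followed by $O(\log N)$ nodes with two or more visits. So $e_T$ lies within $C(s+\log N)$ levels of $v$, and unrolling (S2) gives $|P_v(T)|\le C(1+s)T$. Now apply (S3). ∎

*Proof of Theorem 1.* Apply (S4) at the root and use Lemma 1. For $\ell>N^7$ the bound is trivial. ∎

### Supplemental Early Visits: Absence of Bias

The bound $|P_v(T)|\le CT$ allows a bias as large as the advantages. We now remove it. Let $\mathcal R_\delta$ be the set of nodes with $t_v\le1-\delta$ and $\alpha_*(t_v,x_v)\ge\delta$.

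**Lemma 3.** Fix $\delta,\varepsilon>0$. For $v\in\mathcal R_\delta$, w.o.p.,
$$|S_v(T)|\le CT^{3/2}/B+\varepsilon B^2\qquad\text{for all }T\le s_0B^2,$$
where $C$ does not depend on $\varepsilon$.

*Proof.* *Step 1: for fixed $q$, $\mathbb EP_v(q)\to0$ uniformly on $\mathcal R_\delta$.* We may assume that $(t_v,x_v)$ converges. Each of the first $q$ rollouts reaches a new node within $q$ levels. Given the past and its first $q$ moves, $\sqrt N(J_r-U(v))$ is therefore $o(1)$ plus a martingale with increments $O(N^{-1/2})$.

By Lemma 1, the sum of the conditional variances converges in probability to $\int b^{-1}\sum_j\alpha_j^2\,dt>0$, taken along the flow of $\bar f$. The martingale central limit theorem [13, Corollary 3.1] gives a centered normal limit with this variance, whatever the conditioning.

By Lemma 2(a), w.o.p. these rollouts always take a least-visited child. Among such children they take the one with the highest mean, or a uniform one if they are unvisited. Equal means have probability zero in the limit. So the $q$ paths, truncated at depth $q$, converge in law to those generated by this rule from independent, identically distributed normal returns.

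That law is invariant under automorphisms of the tree. In the limit, $e_r$ is thus uniform given its depth. The function $e\mapsto N(U(e)-U(v))$ is bounded by $\bar aq$ and has mean zero on each level, which proves the claim.

*Step 2: with $T_0=\lceil\log^2N\rceil$, w.o.p. $|P_v(T)|\le\varepsilon T/2$ for $T_0\le T\le2bT_0$.* Fix a large integer $Q$. Choose $k$ with $Q\le T/b^k<bQ$, and put $q=\lfloor T/b^k\rfloor$. Sibling counts differ by at most one, so each descendant $w$ at distance $k$ has $q$ or $q+1$ visits. The extra visit reaches a new node within $O(\log Q)$ levels. By (S2),
$$P_v(T)=\sum_wP_w(q)+O\!\left(\frac{T\log Q}{Q}\right).$$
The $P_w(q)$ are independent and bounded, and have mean $o(1)$ by Step 1 applied in $\mathcal R_{\delta/2}$. There are at least $T_0/(bQ)$ of them, so Hoeffding's inequality proves the claim.

*Step 3.* For $T\le2bT_0$, use Lemma 2(a) and (S3). For larger $T$, unroll (S2) down to the first nodes with at most $2bT_0$ visits. These have at least $T_0$ visits, and they lie in $\mathcal R_{\delta/2}$ because they are $O(\log N)$ levels below $v$. Step 2 applies to them by inheritance. At most $T/T_0$ nodes lie above them, so (S5), (S6) and (S3) finish the proof. ∎

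### Supplemental Fluid Model: Balanced Phase

From now on, budgets $s$ and counts $s_j$ are measured in units of $B^2$, and $\theta=\sqrt s$.

Fix $a\in\mathbb R^b$ with $\sum_ja_j=0$ and $a_1=\max_ja_j>0$. Call child $j$ *best* if $a_j=a_1$. A *fluid search* assigns to each node $w$ of the infinite $b$-ary tree a continuous function $g_w$ on $(0,\infty)$, and continuous nondecreasing counts $s_j(s)$ with sum $s$. Write
$$I_j=a_j+g_{wj}(s_j)+\theta/s_j,\qquad\lambda=\max_jI_j .$$
We require the following at every node.

- **(F1)** $g_w(s)=\sum_j\frac{s_j}s\big(a_j+g_{wj}(s_j)\big)=\sum_j\frac{s_j}sI_j-b/\theta$.
- **(F2)** The count $s_j$ is locally constant wherever $I_j<\lambda$.
- **(F3)** For $s\le s_0$, we have $|g_w(s)|\le C\sqrt s$ and $s/(2b)\le s_j\le3s/4$.
- **(F4)** For $i\ne j$, the increase of $\min(I_i,I_j)$ from $s$ to $\hat s>s$ is at most $(\hat\theta-\theta)/\min(s_i(s),s_j(s))$.

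We first construct a solution in which all indices are equal.

**Lemma 4.** There exist $0<s_*\le4b^4/a_1^2$, a nondecreasing locally Lipschitz function $\bar g$ on $(0,\infty)$, and positive continuous nondecreasing counts $\bar s_j$ on $(0,s_*]$ with sum $s$, with the following properties. Write $\bar I(\sigma,s)=\bar g(\sigma)+\sqrt s/\sigma$ and $\bar\lambda(s)=\bar g(s)+b/\sqrt s$.

(a) $a_j+\bar I(\bar s_j(s),s)=\bar\lambda(s)$ for all $j$. Also $\bar s_j\le\bar s_1$, strictly unless $j$ is best.

(b) $\bar I(\cdot,s)$ is strictly decreasing on $(0,\bar s_1(s)]$. If $s<s_*$, there is a strictly longer interval on which $\bar I(\cdot,s')$ is strictly decreasing for all $s'$ near $s$.

(c) $a_1+\bar I(\sigma,s_*)\ge\bar\lambda(s_*)$ for all $\sigma>0$.

(d) Near zero, $0\le\bar g(\sigma)\le C\sqrt\sigma$ and $\bar g'(\sigma)\le C/\sqrt\sigma$.

*Proof.* For a convex function $\phi\ge0$ on $[0,\infty)$ with $\phi(0)=0$, define
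$$F(\theta,z)=z\,\phi(\theta/z)+z^2,\qquad
\mathcal T\phi(\theta)=\min_{z_j>0,\ \sum z_j^{-2}\le1}\ \max_j\big[a_j\theta+F(\theta,z_j)\big]-b .$$
The perspective $z\phi(\theta/z)$ is jointly convex and the constraint set is convex, so $\mathcal T\phi$ is convex. Bounding the maximum below by the average shows that $\mathcal T\phi\ge0$. Also $\mathcal T\phi(0)=0$, and $\mathcal T$ is monotone.

*A fixed point.* Let $C_1=\sum_ja_j^2$. On a small interval $[0,\theta_0]$, the choice $z_j^2=b-a_j\theta+C_1\theta^2$ is feasible and has $z_j\ge4/3$. Hence $\mathcal T$ preserves the bound $\phi\le4C_1\theta^2$ there. The choice $z_j=\sqrt b$ gives $\mathcal T\phi(\theta)\le a_1\theta+\sqrt b\,\phi(\theta/\sqrt b)$ everywhere. So the increasing iterates $\mathcal T^k0$ are locally bounded, and they converge locally uniformly to a convex fixed point $\phi$.

Put $\bar g(\theta^2)=\phi(\theta)/\theta$. Convexity and the quadratic bound give its monotonicity and (d). Note that $\bar I(\sigma,\theta^2)=F(\theta,\theta/\sqrt\sigma)/\theta$.

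*The counts.* We always have
$$a_1\theta+\inf_{z>0}F(\theta,z)\le\phi(\theta)+b ,$$
and both sides are convex in $\theta$. Taking $z=1$ shows that the inequality is strict for $a_1\theta<b-1$. Let $\theta_*$ be the first point of equality, and put $s_*=\theta_*^2$. This gives (c), once we show below that $\theta_*$ is finite.

For $0<\theta\le\theta_*$, let $z_j$ be the largest root of $a_j\theta+F(\theta,z)=\phi(\theta)+b$. Since $F(\theta,\cdot)$ is strictly convex, these roots are continuous in $\theta$, and $F(\theta,\cdot)$ is strictly increasing on $[z_1,\infty)$. Also $z_1\le z_j$, strictly unless $j$ is best.

The roots dominate a minimizer of the program, so $\sum_jz_j^{-2}\le1$. For $\theta<\theta_*$ equality holds, because otherwise slightly lowering every $z_j$ would improve the minimum. By continuity it also holds at $\theta_*$. In particular $z_1\le\sqrt b$. Setting $\bar s_j=\theta^2/z_j^2$ gives (a) and the first part of (b).

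If $\theta<\theta_*$, there are $z'<z''<z_1$ with $F(\theta,z')<F(\theta,z'')$. This inequality persists for nearby $\theta$, and convexity gives the rest of (b).

*The bound on $\theta_*$.* Let $\vartheta\le\theta_*$ be finite, and put $s=\vartheta^2/b$. The inequality $F(\vartheta,\sqrt b)\le F(\vartheta,b)$ gives $\bar g(s)-\bar g(s/b)\le b^2/\vartheta$. Part (a) and $\bar s_1\ge s/b$ give $a_1\le\bar g(s)-\bar g(s/b)+b/\sqrt s$. Thus $a_1\vartheta\le2b^2$.

*Monotonicity of the counts.* Let $\theta<\hat\theta\le\theta_*$, with roots $z_j$ and $\hat z_j$. The increment of $F(\cdot,z)$ from $\theta$ to $\hat\theta$ is nonincreasing in $z$. Since $\hat z_1\le\hat z_j$ and $a_1\ge a_j$, it follows that
$$a_1\theta+F(\theta,\hat z_1)\le a_j\theta+F(\theta,\hat z_j).$$
If $\hat z_1>z_1$, this forces $\hat z_j>z_j$ for all $j$, contradicting $\sum_j\hat z_j^{-2}=1$. So $\bar s_1$ is increasing. By (a) and (b),
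$$\bar\lambda(\hat s)\le a_1+\bar I(\bar s_1(s),\hat s)=\bar\lambda(s)+\frac{\hat\theta-\theta}{\bar s_1(s)}\le a_j+\bar I(\bar s_j(s),\hat s).$$
Applying (b) again gives $\bar s_j(\hat s)\ge\bar s_j(s)$. ∎

**Lemma 5.** In every fluid search, $g_w=\bar g$ and $s_j=\bar s_j$ on $(0,s_*]$ at every node.

*Proof.* Suppose that the children's functions are within $\epsilon$ of $\bar g$ on the counts reached by budget $s\le s_*$, and that $s_j(s)>\bar s_j(s)$. Let $s'$ be the first budget at which $s_j$ takes the value $s_j(s)$. By (F2), $I_j(s')=\lambda(s')$.

Since $s_j(s')>\bar s_j(s')$, some $i$ has $s_i(s')<\bar s_i(s')$. Lemma 4(a,b) then gives $\lambda(s')\ge\bar\lambda(s')-\epsilon$. Therefore
$$\bar I(s_j(s'),s')\ge\bar I(\bar s_j(s'),s')-2\epsilon. \tag{S7}$$

Let $E(s)=\sup_w\sup_{\sigma\le s}|g_w(\sigma)-\bar g(\sigma)|$, which is $O(\sqrt s)$ near zero. For small $s$ we may take $\epsilon=E(3s/4)$. By Lemma 4(d), $\bar I(\cdot,s')$ has slope at most $-s^{-3/2}/2$ on $(0,s']$. So (S7) gives $s_j(s)-\bar s_j(s)\le4\epsilon s^{3/2}$ for all $j$, and hence $|s_j(s)-\bar s_j(s)|\le4b\epsilon s^{3/2}$.

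The barred functions satisfy (F1) by Lemma 4(a), and $\sigma\bar g(\sigma)$ is Lipschitz near zero. Consequently
$$E(s)\le(1+C\sqrt s)\,E(3s/4).$$
On iterating, the product of the factors converges while $E((3/4)^ks)\to0$. This proves the lemma for small $s$.

Now suppose it holds on $(0,L]$ with $L<s_*$. For $s$ slightly larger than $L$, uniformly over nodes, all counts are below $L$ and lie in the interval of Lemma 4(b). Then (S7) with $\epsilon=0$ is impossible. Hence $s_j=\bar s_j$, and (F1) gives $g_w=\bar g$. By continuity the agreement extends to $s_*$. ∎

### Supplemental Fluid Model: Lock-In

**Lemma 6.** At each node of a fluid search, at most one child ever has count greater than $s_*$, and that child is best.

*Proof.* Divide budgets by $s_*$ and multiply $a$ and $g$ by $\sqrt{s_*}$, so that $s_*=1$. Put $\lambda_*=\bar g(1)+b$ and $\zeta=\min_j\bar s_j(1)>0$. Consider the statement
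$$g_w(\sigma)\ge\lambda_*+\sqrt\sigma-1-b/\sqrt\sigma\qquad\text{for all }w\text{ and }1\le\sigma\le L. \tag{S8}$$
It holds for $L=1$. Assuming it for $L$, we prove both the lemma and (S8) up to budget $L+\zeta$. In this range every child has count at most $L$.

By (S8), a child with count $r^2>1$ satisfies
$$I_j-\big(a_j+\bar g(1)+\theta\big)\ge(1-r^{-2})\big(\rho(r)-\theta\big),\qquad \rho(r)=r+\frac{(b-1)r}{r+1}. \tag{S9}$$
Since $2r^2\ge r+1$, we have $\rho(r)^2>r^2+b-1$ for all $r\ge1$.

*Other children stay behind.* While $s_1\le1$, a child $j$ that is not best has $s_j<s_1$. This holds at budget $1$. At a first budget of equality we would have $I_j<I_1$ by Lemma 5. Then $s_j$ would be constant just before that budget, and so at least $s_1$, a contradiction. Thus such a child can reach count $1$ only after child $1$ has exceeded it.

*Only one count exceeds $1$.* Otherwise, let $s'$ be the infimum of the budgets at which two counts exceed $1$.

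Suppose first that some child $i$ has count $r^2>1$ at $s'$. It is best, and $s'\le r^2+b-1$. By (S9), its index is strictly larger than that of every child with count $1$. Those counts are locally constant, contradicting the choice of $s'$.

If no count exceeds $1$ at $s'$, then two best children leave count $1$ together, and $s'\le b<\rho(1)^2$. Their indices equal $a_1+\bar g(1)+\theta$ at $s'$. By (S9), both are strictly larger than $a_1+\bar g(1)+\theta$ just afterward. This contradicts (F4).

*Every index is at least $\lambda_*+\theta-1$.* For a best child with count $\sigma\le1$, Lemma 4(c) gives
$$I_j=a_1+\bar I(\sigma,1)+(\theta-1)/\sigma\ge\lambda_*+\theta-1 .$$
For the child with count $r^2>1$, we have $\theta^2\le r^2+b-1$, so (S9) reduces the claim to the case $\sigma=1$.

Any other child has count at most $1$. Let $s''\in[1,s]$ be the last budget at which its index was maximal. Such a budget exists because all indices agree at budget $1$. Its count has not changed since $s''$, so
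$$I_j(s)\ge\lambda(s'')+\theta-\theta''\ge\lambda_*+\theta-1 .$$
Now (F1) gives (S8) up to $L+\zeta$. ∎

We transfer this result to the algorithm. Put $W=4b^4/\delta^2+2$.

**Lemma 7.** Fix $\delta>0$ and $L>bW$. For $v\in\mathcal R_\delta$, w.o.p., at budget $L$ all children but one have count at most $W-1$. The remaining child, called the *leader*, has $a_j(v)\ge\alpha_*(t_v,x_v)-\delta/2\ge\delta/2$.

*Proof.* It suffices to find $k$ and $\varepsilon$ such that, for large $N$, the conclusion follows from those of Lemmas 2 and 3 at all nodes within $k$ levels of $v$. If there are none, take counterexamples with $k,N\to\infty$ and $\varepsilon\to0$.

Pass to a subsequence on which $(t_v,x_v)$ converges. By Lemma 1, the advantages at every fixed descendant converge to one vector $a$ with $\max_ja_j\ge\delta$. The interpolated counts are $1$-Lipschitz, so we may assume that they converge locally uniformly at every descendant.

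Unroll (S1) through $d$ levels at a bounded budget. By Lemma 2 and its proof, the limiting counts at level $d$ are at most some $\varrho_d$ with $\varrho_d\to0$. By Lemma 3, the remainder divided by $B^2$ is at most $C\sqrt{\varrho_d}+o(1)$. Hence each $S_w/B^2$ converges locally uniformly to a continuous function, and the indices converge locally uniformly on $(0,\infty)$.

The limit satisfies (F1) by (S1), (F2) by the selection rule, and (F3) by Lemmas 2 and 3. For (F4), consider one rollout. One of $i,j$ attains $\min(I_i,I_j)$ and is not selected. Its index increases only through $\theta$, by $\Delta\theta$ divided by its count. Summing over rollouts gives (F4).

The limit is thus a fluid search, and Lemma 6 contradicts the choice of the counterexamples. ∎

### Supplemental Propagation: Proofs of Theorems 2 and 3

Fix $\delta$. Below, $C$ may depend on $\delta$. We choose a large $L_0$, then a much larger $L$, and $C$ depends on neither.

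Starting at the root $v_0$, let $v_{k+1}$ be the leader of $v_k$, until reaching the first node $v_M\notin\mathcal R_\delta$. Continue to a leaf $v_N$ through children of nonnegative advantage. Then $U(v_k)$ is nondecreasing in $k$. By inheritance, w.o.p. Lemma 7 holds at $v_k$ for all $k<M$, and Lemma 2 holds at every $v_k$ and its children. The rest of the proof is deterministic.

**Step 1: the search advances at constant cost.** We claim that in the search at $v_k$, $k<M$, the non-leaders have counts at most $W$ as long as $v_M$ has count at most $L_0$.

Use downward induction on $k$. Let $\sigma_i$ be the count of $v_i$, so that $\sigma_i-\sigma_{i+1}\le bW$ for $k<i<M$. Suppose that $\sigma=\sigma_{k+1}\ge2L_0$. Unroll (S1) from $v_{k+1}$ to the first $v_i$ with $\sigma_i\le L_0$. By (S4), for large $L_0$ each level contributes at least
$$\tfrac\delta2(\sigma_i-bW)-C\ge\delta\sigma_i/4 .$$
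At least $\sigma/(2bW)$ levels have $\sigma_i>\sigma/2$. Hence
$$\sigma\,g_{v_{k+1}}(\sigma)\ge\frac{\delta\sigma^2}{16bW}-CL_0^2 .$$

Up to budget $L$, the claim is Lemma 7. At a budget $s\ge L$, while the claim holds, the leader has index at least $\delta(s-bW)/(20bW)$. A non-leader with count in $[W-1,W]$ has index at most $C+\sqrt s$. For large $L$ it is not selected, which proves the claim.

Call *arrival* the last moment of the root search at which $v_M$ has count at most $L_0$. It occurs by budget $L_0+bWN$. By the proof of Lemma 2(b), the counts at arrival satisfy
$$\sigma_k\ge L_0-1+\omega(M-k)\qquad(k\le M). \tag{S10}$$

**Step 2: a good child protects its parent.** Suppose that, from budget $\sigma$ onward, a child $j$ of $v=v_k$ has $a_j+g_{vj}\ge\mu$, where $\mu=O(N)$. Any child $i$ selected after budget $\sigma$ had index at least $\mu$ at its last selection. So at budget $s$,
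$$s_i\big(a_i+g_{vi}(s_i)\big)\ge\mu s_i-\sqrt s-1 .$$
The final $1$ covers that last rollout, whose effect is $O(N/B^2)=o(1)$. It also covers the case of a first visit. Summing over children gives, for $s\ge\max(\sigma,1)$,
$$g_v(s)\ge\mu-2b/\sqrt s-R/s. \tag{S11}$$
Here $R$ accounts for the other children not selected after budget $\sigma$. We have $R=0$ if $\sigma=0$. If their counts at budget $\sigma$ are bounded, then $R\le C(1+\max(\mu,0))$ by (S4).

**Step 3: the gain is never lost.** For $k\ge M$, let $\mu_k=\inf_sg_{v_k}(s)$, so that $\mu_N=0$. Use (S4) for $s\le N^{2/3}$, and (S11) with $\sigma=0$ for larger $s$. This gives
$$\mu_k\ge\min\big(-CN^{2/3},\ \mu_{k+1}-2bN^{-1/3}\big).$$
Hence $\mu_M\ge-C_2N^{2/3}$ for a constant $C_2$.

We claim that, for a small constant $0<\kappa\le\delta/4$ and at all times from arrival onward,
$$g_{v_k}\ge\kappa(M-k)-C_2N^{2/3}\qquad(k\le M). \tag{S12}$$
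Given this for $k+1$, apply (S11) with $\sigma=\sigma_k$ and $\mu=\delta/2+\kappa(M-k-1)-C_2N^{2/3}$. The loss is at most
$$\frac{2b}{\sqrt{\sigma_k}}+\frac{C\,(1+\kappa(M-k))}{\sigma_k}.$$
By (S10), this is at most $\delta/4$ for large $L_0$ and small $\kappa$. This proves (S12).

**Step 4: the alternatives stay shallow.** Put $M'=\max(0,M-\lceil\delta N\rceil)$. For $k<M'$, (S12) shows that the leader of $v_k$ has index at least $\kappa\delta N/2$ after arrival. For a root budget $s=o(N^4)$, let
$$\bar\sigma=W+\frac{8\sqrt s}{\kappa\delta N}=o(N).$$
Up to that budget, (S4) shows that a non-leader with count in $[\bar\sigma,\bar\sigma+1]$ has index at most $C\bar\sigma+\sqrt s/\bar\sigma<\kappa\delta N/2$. Its count therefore stays at most $\bar\sigma+1$. So all but $C(N+\sqrt s)$ of the root budget passes through $v_{M'}$.

For budgets between arrival and $N^2$, this and (S12) give
$$\overline V\ge U(v_{M'})-CN/s-o(1). \tag{S13}$$
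For larger budgets, apply (S11) at $v_{M'-1},\dots,v_0$, starting from root budget $N^2$. At that moment these nodes have counts at least $N^2/2$, and their non-leaders have bounded counts. Each level thus loses $O(1/N)$ in $g$, which is $O(N^{-2})$ in mean return. Hence (S13) holds at all budgets after arrival.

**Step 5: the path is nearly greedy.** The right side of (2) is bounded and upper semicontinuous, with nonempty compact convex values. Its solutions therefore extend to $[0,1]$, and uniform limits of approximate solutions are solutions [14].

Take any sequence of the paths $v_0,\dots,v_M$ with $N\to\infty$ and $\delta\to0$. By Arzelà–Ascoli and Lemmas 1 and 7, a subsequence converges to a greedy motion on an interval $[0,t']$. Since $v_M\notin\mathcal R_\delta$, either $t'=1$ or $\alpha_*=0$ at $t'$. Also $V_0$ is nondecreasing along this motion. It follows that $U(v_{M'})\ge V_1-\varepsilon/2$ for small $\delta$ and large $N$. With (S13), this proves Theorem 2.

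Under the hypotheses of Theorem 3, every such limit is the unique greedy motion, and $t'=1$. So, for small $\delta$ and large $N$, every rollout through $v_{M'}$ stays within $\varepsilon$ of that motion and has return within $\varepsilon$ of $V_1$. When $N\ll s\ll N^4$, Step 4 shows that these are all but $o(\ell)$ of the rollouts.

Every other rollout enters a non-leader of some $v_k$ with $k<M'$, whose count is $o(N)$. By (S4), its return is at most
$$U(v_k)+o(1)\le U(v_{M'})+o(1)\le V_1+\varepsilon+o(1).$$
This proves Theorem 3. ∎

### Supplemental Local Optima: Proof of Theorem 4

Let $y_v=x_v+1-t_v$ be the rightmost endpoint reachable from $v$. Each move either preserves $y_v$ or lowers it by $2/N$.

If $y_v\ge1/2$, then $x_v\ge-1/2$ and the advantages are $\pm D'$. For small $\delta$, every leader on the path from $v$ is therefore a move to the right. Steps 1–4 above hold w.o.p. and uniformly in the starting node. Thus, for every $\gamma>0$, w.o.p. the search at $v$ has two properties:

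- Its mean return is at least $D(y_v)-\gamma$ from rollout $N^4$ onward.
- Its first $N^5$ returns are at most $D(y_v)+\gamma$.

We prove the following by induction on $p\ge5$: for every $\varepsilon>0$ and every $v$ with $y_v\ge1/2+\varepsilon$, w.o.p. the first $N^p$ returns are at most $D(y_v)+\varepsilon$. The case $p=5$ is the second property.

Assume the statement for $p$, and consider the first $N^{p+1}$ rollouts from $v$. A rollout on which $y$ stays above $y_v-\varepsilon/2$ returns at most $D(y_v)$. Any other rollout passes through a first node $w$ with $y_w\le y_v-\varepsilon/2$. By the induction hypothesis and inheritance, the first $N^p$ returns through each such $w$ are at most $D(y_v)-2\gamma$, for a fixed $\gamma>0$.

Under rule (1), a selected child that has been visited has mean at least its parent's mean minus its bonus. If $w$ were entered again after $N^p$ visits, summing this inequality along the path would show that its mean is at least
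$$D(y_v)-\gamma-N\cdot\frac{N^{(p+1)/2}}{N^p}=D(y_v)-\gamma-o(1).$$
This is a contradiction. So each such $w$ receives at most $N^p$ visits, which completes the induction. At the root, $y_v=1$. ∎
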